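\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Diam}{Diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\inte}{int}

\title{Delaunay outlyingness beyond strict convexity:\\
exact conditions and sharp contamination rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delaunay outlyingness scores a data point by the geometric mean of the lengths of its Delaunay edges. Heikkil\"a proved that it separates a fixed finite set of outliers from a sample on a strictly convex set. We find the exact geometric condition under which this conclusion holds for every positive density. We then consider densities bounded above and below on a class of smooth sets that need be neither convex nor connected. With $n$ inliers and $m$ outliers in the worst position, the largest inlier score is $\exp\{-\Theta(\log^2 n/(\log n+m))\}$, up to a bounded factor. The score therefore tolerates $o(\log^2 n)$ outliers and no more. We also prove consistency on all convex polytopes and planar convex bodies, and give a smooth set on which it fails for uniform data.
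\end{abstract}

\emph{Running headline:} Consistency of Delaunay outlyingness

\section{Introduction}

An outlier score should stay small on the bulk of the data, whatever shape the bulk has and however the anomalous points are placed. \citet{H} introduced Delaunay outlyingness for data of complicated shape. His Theorem 1 concerns $n$ observations from a positive density on a compact strictly convex set $K$, together with a fixed finite set $F$ outside $K$. It states that the scores of $F$ stay bounded away from zero, while the largest score $M_n$ of an observation tends to zero in probability.

That theorem gives no rate. It does not cover a cube, two clusters, or the spherical shell used in the simulations of the same paper. Its proof bounds $M_n$ by a multiple of $\Lambda_n^{1/(1+|F|)}$, where $\Lambda_n$ is the longest edge between observations. This bound says nothing if long edges persist, or if $|F|$ is of order $\log n$.

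We improve the theorem in three ways. First, we characterize the pairs $(K,F)$ for which it holds for all positive densities, and strengthen the convergence to almost sure convergence (Theorem \ref{thm:exact}). Second, on a class of smooth supports that includes shells and unions of clusters, we determine the order of $\log M_n$ under worst-case contamination (Theorem \ref{thm:rate}). The score decays polynomially, with an exponent that does not deteriorate, for up to $\log n$ outliers, and it breaks down at $\log^2 n$ outliers. Third, we allow flat faces and corners (Theorem \ref{thm:flat}). The extra logarithm in Theorem \ref{thm:rate} comes from a lower bound on degrees: \emph{every} observation that has a long edge also has at least $c\log n$ very short ones.

We know of no later consistency theorem for this score; guarantees for nearest neighbour scores are given by \citet{GAR}. The closest related work is on random Delaunay graphs. \citet{AFMM} bound the longest edge for uniform points in a ball. The largest degree was studied by \citet{BEY} and \citet{BC} away from the boundary, and by \citet{BDH} up to the boundary of a smooth planar convex set. \citet{CDE} showed that a typical elongated Voronoi cell at the edge of a planar Poisson sample has logarithmically many vertices. We need a bound of this kind for all such cells at once and in every dimension, and our argument is different. Counting neighbours through visibility regions is an idea from the theory of random polytopes \citep{Vu,BR}.

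Section \ref{sec:def} recalls the score and fixes notation. The results are stated in Section \ref{sec:results} and illustrated in Section \ref{sec:examples}. Section \ref{sec:discussion} lists what remains open. All proofs are in the Appendix.

\section{Delaunay outlyingness}\label{sec:def}

Throughout, $k\ge2$, balls are open, and $B(p,R)$ has centre $p$ and radius $R$.

\begin{definition}
Two points of a finite set $S\subset\R^k$ are \emph{adjacent} if they lie on the boundary of a ball that contains no point of $S$. Equivalently, their Voronoi cells meet. The resulting graph is denoted by $\mathcal{DT}(S)$. The \emph{Delaunay outlyingness} $f_S(x)$ of $x\in S$ is the geometric mean of the lengths of the edges at $x$.
\end{definition}

For sets in general position this is the definition of \citet{H}. Every point is adjacent to its nearest neighbour, and adding points to $S$ creates no new edge between old points.

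A \emph{body} is a nonempty compact set $K\subset\R^k$ that is the closure of its interior and has $\vol(\partial K)=0$. The set $U_n$ of \emph{observations}, or inliers, consists of the first $n$ terms of an i.i.d.\ sequence with law $\mu$. The density $\rho$ of $\mu$ is positive on $K$ and zero elsewhere. We call $\rho$ \emph{nearly uniform} if it lies between two positive constants on $K$. A ball is \emph{empty} if it contains no observation. For a finite, possibly empty, set $F$ of outliers disjoint from $K$, put
\begin{gather*}
M_n(F)=\max_{x\in U_n}f_{U_n\cup F}(x),\qquad D(F)=\max\{1,\Diam(K\cup F)\},\\
\sep(F)=\min_{x\in F}d\big(x,(K\cup F)\setminus\{x\}\big).
\end{gather*}
Every outlier has score at least $\sep(F)$, so the issue is the size of $M_n(F)$. As in \citet{H}, we use the following bound. If at least a fraction $q$ of the edges at $x$ have length at most $a\le1$, then
\begin{equation}\label{eq:basic}
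f_{U_n\cup F}(x)\le D(F)\,a^{q}.
\end{equation}
We write \emph{w.h.p.} for ``with probability tending to one''. The positive constants $c,C$ may change from line to line. They never depend on $n$, nor on $F$ when $F$ is allowed to vary.

\section{Consistency properties}\label{sec:results}

\begin{definition}
An \emph{exterior ball} is a ball or open half-space $B$ disjoint from $K$. Its \emph{curvature} is the reciprocal of its radius, and zero for a half-space. Its \emph{contact points} are the points of $K\cap\partial B$. It is a \emph{cavity} if $\partial B\subset K$.
\end{definition}

\subsection{Arbitrary densities}

\begin{definition}
The pair $(K,F)$ has \emph{narrow caps} if for every $\varepsilon>0$ there is $v>0$ such that $\Diam(B\cap K)\le\varepsilon$ for every ball $B$ with $B\cap F=\varnothing$ and $\vol(B\cap K)\le v$.
\end{definition}

\begin{lemma}\label{lem:caps}
If no exterior ball disjoint from $F$ has two contact points, then $(K,F)$ has narrow caps. The pair $(K,\varnothing)$ has narrow caps if and only if $K$ is strictly convex.
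\end{lemma}

\begin{theorem}\label{thm:exact}
Let $K$ be a body and $F$ a finite set disjoint from $K$. The following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(K,F)$ has narrow caps.
\item[(b)] For every positive density on $K$, $M_n(F)\to0$ almost surely.
\item[(c)] For every bounded positive density on $K$, $M_n(F)\to0$ in probability.
\end{enumerate}
\end{theorem}

Enlarging $F$ preserves narrow caps, so this contains the theorem of \citet{H}. It also gives a converse: only on strictly convex bodies is the score consistent for all $\rho$ and all $F$, the empty set included. To go further one has to restrict the density.

\subsection{Smooth supports and many outliers}

A body is \emph{smooth} if it is a $C^2$ manifold with boundary. Principal curvatures are signed so that those of a solid ball are positive. At a contact point of an exterior ball of curvature $\kappa$, they are all at least $-\kappa$. The contact point is \emph{nondegenerate} if they all exceed $-\kappa$.

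\begin{definition}
A smooth body is \emph{regular} if every exterior ball is a cavity or has only nondegenerate contact points. It is \emph{weakly regular} if this holds for every exterior ball with at least two contact points.
\end{definition}

In the next three statements $K$ is smooth, $\rho$ is nearly uniform, and
\[
0<\beta<\frac1{k^2+k-1}
\]
is fixed. We put $D_0=\Diam(K)+7$ and
\[
\Psi_n(m)=\frac{\log^2n}{\log n+m}.
\]

\begin{lemma}\label{lem:short}
W.h.p.\ the following holds for every observation $x$ on the boundary of an empty ball of diameter at least $n^{-\beta}$. There are at least $c\log n$ observations $y$ such that $x$ and $y$ lie on the boundary of an empty ball of diameter less than $n^{-\beta}$.
\end{lemma}

\begin{lemma}\label{lem:long}
If $K$ is regular, then w.h.p.\ every vertex of $\mathcal{DT}(U_n)$ has at most $C\log n$ edges of length at least $n^{-\beta}$. If $K$ is weakly regular and $a>0$ is fixed, then w.h.p.\ every vertex has at most $C_a\log n$ edges of length at least $a$.
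\end{lemma}

\begin{theorem}\label{thm:rate}
There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $K$ is regular, then w.h.p., simultaneously for all finite $F$ with $d(F,K)\ge n^{-\beta}$,
\[
M_n(F)\le D(F)\exp\{-c\,\Psi_n(|F|)\}.
\]
\item[(ii)] If $K$ is weakly regular and $\varepsilon>0$, then w.h.p., simultaneously for the same sets $F$,
\[
M_n(F)\le D(F)\max\big\{\varepsilon,\ \exp\{-c\,\Psi_n(|F|)\}\big\}.
\]
\item[(iii)] For every smooth $K$ and every sequence of integers $m_n\ge0$, there are nonrandom sets $F_n$ with $|F_n|=m_n$, $d(F_n,K)\ge1$ and $D(F_n)\le D_0$ such that w.h.p.
\[
M_n(F_n)\ge c\exp\{-C\,\Psi_n(m_n)\}.
\]
\end{enumerate}
In particular, for weakly regular $K$, the supremum of $M_n(F)$ over all $F$ with $|F|\le m_n$, $d(F,K)\ge n^{-\beta}$ and $D(F)\le D_0$ tends to zero in probability if and only if $m_n=o(\log^2n)$.
\end{theorem}

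The outliers in (i) and (ii) may be chosen after the sample has been seen, whereas those in (iii) are fixed in advance. Many outliers in a bounded region are necessarily close to each other, which can lower their own scores. The next result accounts for this.

\begin{corollary}\label{cor:rank}
Let $K$ be regular. There are $c,C>0$ such that the following holds for all sequences $m_n$ and $0<\delta_n\le c$. Let $\mathcal F_n$ be the family of sets $F$ with $|F|\le m_n$, $\sep(F)\ge\delta_n$ and $D(F)\le D_0$.
\begin{enumerate}
\item[(i)] If $(m_n+\log n)\log(1/\delta_n)\le c\log^2n$, then w.h.p., for all $F\in\mathcal F_n$, the points with score at least $\delta_n$ are exactly the outliers.
\item[(ii)] If $(m_n+\log n)\log(1/\delta_n)\ge C\log^2n$ and $2k+4\le m_n\le c\,\delta_n^{1-k}$, then there are nonrandom $F_n\in\mathcal F_n$ for which w.h.p.\ some inlier scores higher than some outlier.
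\end{enumerate}
\end{corollary}

For $\delta_n=(\log n)^{-3}$, say, exact detection is thus lost at order $\log^2n/\log\log n$ outliers.

\subsection{Flat faces and corners}

\begin{theorem}\label{thm:flat}
Let $K$ be a convex polytope in $\R^k$ or any convex body in $\R^2$, and let $\rho$ be nearly uniform. If $m_n=o(\log n)$ and $D$ is fixed, then the supremum of $M_n(F)$ over all $F$ with $|F|\le m_n$ and $D(F)\le D$ tends to zero in probability.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Shells, clusters and holes}

Take finitely many disjoint smooth convex bodies with positive principal curvatures. Remove finitely many balls whose closures are disjoint and lie in the interiors of these bodies. The result is regular. Indeed, contact points on the convex parts are nondegenerate, and an exterior ball inside a removed ball is either that cavity or has larger curvature.

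This class includes the shell $\{0.7\le|z|\le1.1\}$ simulated by \citet{H}, whose density, proportional to $|z|^{1-k}$, is nearly uniform. Theorem \ref{thm:rate} gives $M_n(F)\le n^{-c}$ w.h.p.\ for $O(\log n)$ outliers in a bounded region at a fixed distance from the shell. If $F$ is fixed and has a point in the hole, Lemma \ref{lem:caps} and Theorem \ref{thm:exact} give consistency for every positive density.

Every smooth strictly convex body is weakly regular. So is a disc with elliptical holes, since by B\'ezout's theorem a circle tangent to a noncircular ellipse at two points osculates it at neither.

\subsection{A ball and a ring}

Smoothness alone does not imply consistency, even without outliers. Let $k\ge3$, let $e_k$ be the last coordinate vector, and let $S$ be the unit sphere of $e_k^\perp$. Put
\[
K_1=\{z:|z+3e_k|\le1\},\qquad K_2=\{z:d(z,3S)\le1\}.
\]
For $k=3$ these are a ball and a solid torus with a common axis.

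\begin{proposition}\label{prop:ring}
For the uniform distribution on $K_1\cup K_2$, w.h.p.\ $M_n(\varnothing)\ge c$.
\end{proposition}

The reason is that one point of the ball is adjacent to polynomially many points of the ring. The construction is in the spirit of those of \citet{E} for samples from surfaces.

\section{Discussion}\label{sec:discussion}

For arbitrary densities, consistency holds exactly when the geometry forces all edges between inliers to become short. For nearly uniform densities long edges can be harmless, because the geometric mean dilutes them with short ones. On a smooth support, a point with a long edge has at least $c\log n$ edges that each contribute order $\log n$ to the sum of the negative logarithms of the lengths. This is the origin of the threshold $\log^2n$.

The constants in parts (i) and (iii) of Theorem \ref{thm:rate} are not matched. We do not claim that the range of $\beta$, or the number of outliers in Theorem \ref{thm:flat}, is optimal. A full description of the bodies on which the score is consistent for all nearly uniform densities remains open.

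\section*{Appendix: Proofs}

We take $n$ large wherever needed. Two probabilistic facts are used. The first is Chernoff's bound: a binomial variable exceeds $t$ with probability at most $2^{-t}$ if $t$ is at least six times its mean. The second is the $\varepsilon$-net theorem \citep{HW}, applied to intersections of two balls, which form a class of finite VC dimension. It says that, for a suitable $C$, the following event $\mathcal N_n$ has probability at least $1-n^{-2}$: every intersection of two balls with $\mu$-measure at least $C\log n/n$ contains an observation. If $\rho$ is nearly uniform, then on $\mathcal N_n$
\begin{equation}\label{eq:net}
\vol(B\cap K)\le v_n:=C\log n/n\quad\text{for every empty ball }B.
\end{equation}

Balls and half-spaces with $x$ on their boundary are the sets $\{\varphi>0\}$, where
\begin{equation}\label{eq:phi}
\varphi(z)=\theta\cdot(z-x)-\tfrac\kappa2|z-x|^2,\qquad|\theta|=1,\quad\kappa\ge0,
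\end{equation}
and $\kappa$ is the curvature. By Fatou's lemma, $\vol(K\cap\{\varphi>0\})$ is lower semicontinuous in $(x,\theta,\kappa)$. It vanishes exactly for exterior balls.

\begin{lemma}\label{lem:orthant}
Let $x,y\in\partial B(p,R)$, and choose orthonormal coordinates with origin $o=(x+y)/2$. Then $B(p,R)$ contains the part of $B(o,|x-y|/2)$ in one of the $2^k$ orthants.
\end{lemma}

\begin{proof}
We have $R^2=|p|^2+|x-y|^2/4$. On an orthant containing $p$ we have $z\cdot p\ge0$, so $|z-p|^2\le|z|^2+|p|^2$.
\end{proof}

\subsection*{Arbitrary densities}

\begin{proof}[Proof of Lemma \ref{lem:caps}]
Suppose that $(K,F)$ does not have narrow caps. Then there are $\varepsilon>0$, balls $B_i$ disjoint from $F$ with $\vol(B_i\cap K)\to0$, and points $x_i,y_i\in B_i\cap K$ with $|x_i-y_i|>\varepsilon$. Shrink $B_i$ about its centre until one of these points is on the boundary, and then about that point until the other is. The curvatures are at most $2/\varepsilon$, so the parameters in \eqref{eq:phi} and the points $y_i$ converge along a subsequence. The limit is an exterior ball disjoint from $F$ with two contact points.

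If $K$ is strictly convex, there is no such ball, since the midpoint of two contact points would lie both in $\inte K$ and in the closure of the ball. Conversely, let $(K,\varnothing)$ have narrow caps. If an exterior ball had two contact points, then balls containing both and lying in a small neighbourhood of it would violate the definition. Hence every point has a unique nearest point in $K$, which by Motzkin's theorem \citep[Section 1.2]{S} implies that $K$ is convex. Also, every supporting hyperplane meets $K$ in one point, so $K$ is strictly convex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Assume (a), fix $0<\varepsilon<\min\{1,d(F,K)\}$ and let $v$ be as in the definition. Since $\rho>0$ on $K$, subsets of $K$ of volume greater than $v$ have $\mu$-measure at least some $\eta>0$. Almost surely all observations lie in $\inte K$. If two of them are adjacent in $U_n\cup F$ and more than $\varepsilon$ apart, the ball witnessing this avoids $F$ and has $\Diam(B\cap K)>\varepsilon$. It is therefore an empty ball with $\mu(B)\ge\eta$. By the Borel--Cantelli lemma, $\mathcal N_n$ almost surely holds for all large $n$, and then no such ball exists.

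A finite cover of $K$ by small balls shows that eventually every observation has another within distance $\varepsilon$, and hence has an edge of length at most $\varepsilon$. It has at most $|F|$ longer edges, so $M_n(F)\le D(F)\varepsilon^{1/(1+|F|)}$ by \eqref{eq:basic}. This proves (b), and (b) implies (c).

To prove that (c) implies (a), we first construct a bad configuration.

\smallskip
\emph{Claim.} Let $B$ be a ball and let $x,y\in B\cap\inte K$ with $|x-y|>\varepsilon$. For every large $N$ there are disjoint closed balls in $B\cap\inte K$, of which $k+1$ are called near and $N$ are called far, with the following property. If a finite set $S$ has exactly one point in each near ball, at least one in each far ball, and no other point in $B$, then its point in the first near ball has score at least $\varepsilon/4$.

\smallskip
We use inversion, as in \citet{Br}. Put $\iota_x(z)=(z-x)/|z-x|^2$, so that $|p-x|\le|p-z|$ if and only if $2(p-x)\cdot\iota_x(z)\le1$. Thus, if $x\in S$ and the convex hull of $\iota_x(S\setminus\{x\})$ has $0$ in its interior, the neighbours of $x$ are the points mapped to the boundary of this hull.

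The closure $\Omega_x$ of $\iota_x(\R^k\setminus B)$ is a closed ball that has $0$ in its interior and does not contain $\iota_x(y)$. Some simplicial cone with apex $\iota_x(y)$ contains $\Omega_x$ in its interior. Choose points $\zeta_1,\dots,\zeta_k$ far out on its edges. Then the simplex they span with the apex has $\Omega_x$ in its interior, and their preimages lie in $B\cap\inte K$. Choose $0<s\le\varepsilon/2$ smaller than half the distance from $x$ to each of these preimages. It does not depend on $N$.

In affine coordinates in which the apex is the origin and the $\zeta_i$ are the unit vectors, replace the apex by the $N$ points
\[
(\eta t^2,\ \eta(1-t)^2,\ 0,\dots,0),\qquad t=\tfrac1{N+1},\dots,\tfrac N{N+1}.
\]
For small $\eta$, the hull of the $N+k$ points still has $\Omega_x$ in its interior, and the preimages of the new points lie in $B\cap\inte K$ at distance more than $\varepsilon$ from $x$. Among all $N+k$ points, the one with parameter $t$ is the unique minimizer of $z_1/t+z_2/(1-t)+z_3+\dots+z_k$.

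Centre the near balls at $x$ and at the preimages of the $\zeta_i$, and the far balls at the other $N$ preimages. Let $x'$ be the point of $S$ in the ball around $x$. If the radii are small enough, the hull of $\iota_{x'}(S\setminus\{x'\})$ has $\Omega_{x'}$ in its interior, and each of the $N$ functionals is minimized in the image of its own far ball. So $x'$ has at least $N$ neighbours in the far balls, all at distance at least $\varepsilon/2$. It has at most $k$ other neighbours, at distance at least $s$. Its score is at least $(\varepsilon/2)(2s/\varepsilon)^{k/N}$, which proves the claim.

Now let (a) fail. There are balls $B_i$ disjoint from $F$ with $\vol(B_i\cap K)\to0$, each containing two points of $\inte K$ more than $\varepsilon$ apart. Their radii are at least $\varepsilon/2$, so each compact subset of $\inte K$ meets only finitely many of them. Apply the claim to $B_i$ with $N_i\to\infty$, passing to a subsequence so that $B_i$ misses all balls constructed at earlier steps. Let $g_i\ge0$ be a bounded function supported on the balls of step $i$, with integral $1$ over each near ball and $N_i$ over each far ball. Choose $n_i$ increasing so quickly that
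\[
\sum_i\frac{\sup g_i}{n_i}<\infty,\qquad\sum_i\frac1{n_i}\int g_i\le\frac12,\qquad n_i\sum_{j>i}\frac1{n_j}\int g_j\to0.
\]
For $z\in\inte K$ let $\rho_0(z)$ be the minimum of $1$ and the finitely many numbers $n_i^{-2}$ with $z\in B_i$. Put $\rho_0=1$ on $\partial K$. For a suitable $c_0>0$, the function $\rho=c_0\rho_0+\sum_ig_i/n_i$ is a bounded positive density on $K$.

On $B_i$ this density equals $g_i/n_i$ plus a remainder of mass $o(1/n_i)$. In a sample of size $n_i$, some far ball is missed with probability at most $N_i\exp(-N_i)\to0$. The counts in the near balls converge to independent Poisson variables of mean one. Hence $U_{n_i}\cup F$ is as in the claim with probability tending to $\exp(-k-1)$, and (c) fails.
\end{proof}

\subsection*{Smooth supports}

In this part $K$ is smooth and $\rho$ is nearly uniform. Let $\nu$ be the outer unit normal, and call $s(z)=d(z,\partial K)$ the \emph{depth} of $z\in K$. Fix $r\in(0,1]$ such that every boundary point has tangent balls of radius $r$ inside and outside $K$. Local graph coordinates give
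\begin{equation}\label{eq:layer}
\vol\{z\in K:|z-x|\le t,\ s(z)\le\sigma\}\le Ct^{k-1}\sigma\qquad(x\in K,\ t,\sigma>0).
\end{equation}
Let $H\le R\le r$, and let $B$ be a ball of radius at least $R$ whose closure contains a point of depth at least $H$. Then $B$ and $K$ contain balls of radius $R$ whose centres are at most $2R-H$ apart. Their intersection contains a double cone of height $H$ and radius $\sqrt{RH}/2$, so
\begin{equation}\label{eq:lens}
\vol(B\cap K)\ge cR^{(k-1)/2}H^{(k+1)/2}.
\end{equation}
Put $\delta=n^{-\beta}$. By \eqref{eq:net} and \eqref{eq:lens}, on $\mathcal N_n$ every observation on the boundary of an empty ball of diameter at least $\delta$ has depth at most
\begin{equation}\label{eq:shallow}
s_n:=Cv_n^{2/(k+1)}\delta^{-(k-1)/(k+1)}.
\end{equation}
Since $\beta<1/k$, we have $s_n=o(\delta)$.

\begin{proof}[Proof of Lemma \ref{lem:short}]
We slice the Voronoi cell of an observation at about $\log n$ heights. Most slices have at least $k$ facets, and it is unlikely that a few neighbours account for all of these.

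\emph{Step 1: scales.} By \eqref{eq:layer}, the expected number of observations of depth at most $s_n$ is at most
\begin{equation}\label{eq:budget}
Cns_n=n^{(1+\beta)(k-1)/(k+1)+o(1)}.
\end{equation}
Condition on the position $x$ of one such observation and take it as the origin. Let $\nu$ be the normal at the nearest boundary point, and write $y=u-b\nu$ with $u\perp\nu$. Then $K$ contains the ball $\{|y|^2<rb\}$. We shall choose a small constant $\eta$, then a large constant $A$, and then a large integer $T$. Put
\[
w_j=2^jn^{-1/k},\qquad h_j=nw_j^{k+1},\qquad A'=4\sqrt k\,A.
\]
Let $J$ be the set of integers $j$ with $A'w_j\le h_j\le\delta/8$, and let $L=|J|$. Since $w_j/h_j=2^{-kj}$, the number $2^{(k+1)L}$ is within constant factors of $\delta n^{1/k}$. Thus $L\ge c\log n$ and
\begin{equation}\label{eq:cost}
2^{k^2L}=n^{k(1-k\beta)/(k+1)+o(1)}.
\end{equation}
The condition $\beta<1/(k^2+k-1)$ says exactly that the exponent in \eqref{eq:cost} exceeds that in \eqref{eq:budget}. Fix $\eta\in(0,1/4)$ so that $ns_n2^{-(1-4\eta)k^2L}\to0$.

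\emph{Step 2: most scales are good.} Let $e$ range over an orthonormal basis of $\nu^\perp$ and its negatives. For $j\in J$ put
\[
Q_{j,e}=\Big\{y:\ |u-Aw_je|<\frac{Aw_j}{4\sqrt k},\quad\frac{A^2w_j^2}{h_j}<b<\frac{2A^2w_j^2}{h_j}\Big\}.
\]
On this set $\frac34Aw_j<|u|<\frac54Aw_j$ and $|y|^2<2A^2w_j^2<rb$. So these sets lie in $K$ and are disjoint for different $j$. Each has measure at least $cA^{k+1}/n$, with $c$ independent of $A$. Call $j$ \emph{good} if every $Q_{j,e}$ contains an observation. More than $\eta L$ scales fail to be good with probability at most $(2k)^L\exp(-cA^{k+1}\eta L)$. Fix $A$ so that this is at most $2^{-k^2L}$.

Let $V$ be the Voronoi cell of $x$ in $U_n$. A point $p=q+h_j\nu$ with $q\perp\nu$ lies in $V$ if and only if
\begin{equation}\label{eq:cell}
2q\cdot u\le|y|^2+2h_jb\quad\text{for all }y\in U_n.
\end{equation}
Let $j$ be good and $p\in V$. Choose $e$ with $q\cdot e\ge|q|/\sqrt k$ and an observation in $Q_{j,e}$. Then \eqref{eq:cell} gives $\frac32Aw_j|q|/\sqrt k\le6A^2w_j^2$, that is,
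\begin{equation}\label{eq:slice}
|q|\le A'w_j.
\end{equation}

\emph{Step 3: few points can serve many scales.} Define the nonrandom sets
\[
Z_j=\big\{y:\ \big||y|^2+2h_jb\big|\le2A'w_j|u|\big\},
\]
and let $\xi(y)$ be the number of $j\in J$ with $y\in Z_j$. Let $y\in Z_i\cap Z_j$ with $i<j$. Dividing the two inequalities by $h_i$ and $h_j$ and subtracting gives
\[
|y|^2\Big(\frac1{h_i}-\frac1{h_j}\Big)\le4A'|u|\frac{w_i}{h_i}.
\]
Hence $|y|\le8A'w_i$, and the inequality for $Z_j$ then gives $|b|\le Cw_iw_j/h_j$. Therefore
\[
\mu(Z_i\cap Z_j)\le Cw_i^kw_j/h_j=C2^{-k(j-i)}/n.
\]
If $\xi(y)\ge t\ge2$, then $y\in Z_i\cap Z_j$ for some pair with $j-i\ge t-1$. So $\mu\{\xi\ge t\}\le CL2^{-kt}/n$.

Let $\Xi$ be the sum of $(\xi(y)-T)_+$ over the other $n-1$ observations, and put $\lambda=k(1-\eta)$. By independence,
\[
\mathbb E\,2^{\lambda\Xi}\le\exp\Big(CL\sum_{t>T}2^{\lambda(t-T)-kt}\Big)\le\exp(CL2^{-kT})\le2^{\eta L}
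\]
once $T$ is large enough. Markov's inequality gives
\[
\mathbb P\{\Xi\ge k(1-2\eta)L\}\le2^{\eta L-k^2(1-\eta)(1-2\eta)L}\le2^{-(1-4\eta)k^2L}.
\]
By the choice of $\eta$ and a union bound, w.h.p.\ every observation of depth at most $s_n$ has at least $(1-\eta)L$ good scales and has $\Xi<k(1-2\eta)L$. Assume that this event and $\mathcal N_n$ hold.

\emph{Step 4: counting neighbours.} Let $x$ be as in the lemma. Its depth is at most $s_n$, and by convexity $V$ contains a point $p$ with $|p|=\delta/2$. If $p\cdot\nu\le|p|/4$, then $B(p-|p|\nu/2,|p|/8)$ lies both in the empty ball $B(p,|p|)$ and in $\{|y|^2<rb\}$. This contradicts \eqref{eq:net}, since $v_n=o(\delta^k)$. So $V$ reaches above height $\delta/8$.

As $0\in\inte V$, the slice of $V$ at each height $h_j$, $j\in J$, has dimension $k-1$. For good $j$ the slice is bounded by \eqref{eq:slice}, so it has at least $k$ facets. These are defined by $k$ distinct observations $y$, each giving equality in \eqref{eq:cell} at some point $p'=q+h_j\nu$ of the slice. By \eqref{eq:slice}, $y\in Z_j$. Moreover, $x$ and $y$ lie on the boundary of the empty ball $B(p',|p'|)$, whose diameter is at most $2\sqrt2\,h_j<\delta$.

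Let $Y$ be the set of all observations found in this way. Then
\[
k(1-\eta)L\le\sum_{y\in Y}\xi(y)\le T|Y|+k(1-2\eta)L,
\]
so $|Y|\ge k\eta L/T\ge c\log n$.
\end{proof}

The next lemma bounds numbers of neighbours from above. Fix a constant $C_0$. For $x,y\in K$ with $t=|x-y|>0$, a \emph{test set} for $(x,y)$ is a subset of $\{z\in K:t/4\le|z-x|\le2t\}$ of volume at least $t^{k-1}\min\{s(y),t\}/C_0$.

\begin{lemma}\label{lem:count}
Suppose that at most $C_0$ nonrandom test sets are assigned, measurably, to each pair $(x,y)$. Then w.h.p., for every $x\in U_n$, there are at most $C\log n$ points $y\in U_n$ such that some test set assigned to $(x,y)$ contains no observation.
\end{lemma}

\begin{proof}
Condition on one observation $x$, and call the points $y$ in question \emph{exposed}. For $1\le i\le L=\lceil\log_2n\rceil$, put $t_i=2^{1-i}\Diam(K)$ and $A_i=\{y\in K:t_i/2<|y-x|\le t_i\}$. The rest of $K$ has measure at most $C/n$. Give $y$ the weight
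\[
\omega(y)=n|x-y|^{k-1}\min\{s(y),|x-y|\}.
\]
By \eqref{eq:layer}, $\mu\{y\in A_i:\omega(y)\le l\}\le Cl/n$ for all $l>0$. Let $l_i$ be the integer part of the largest weight of an exposed point in $A_i$, and $l_i=0$ if there is none.

We bound the probability of a given vector $(l_i)$. For each $i$ with $l_i\ge1$, choose the index of an observation, its position in $A_i$ with weight in $[l_i,l_i+1)$, and one of its test sets. Each point of $K$ lies in at most five of the chosen sets, so their union has measure at least $c\sum l_i/n$. It must be avoided by the remaining observations, of which there are at least $n/2$. The probability is therefore at most
\[
\prod_{i:\,l_i\ge1}Cl_i\exp(-cl_i)\le C^L\exp\Big(-c'\sum_il_i\Big)
\]
for some $c'>0$. Summing over vectors gives $\mathbb P\{\sum l_i>GL\}\le n^{-2}$ for a large integer constant $G$.

There are at most $2^{(G+1)L}$ vectors with $\sum l_i\le GL$. For each of them, the set
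\[
\Big(K\setminus\bigcup_iA_i\Big)\cup\bigcup_i\{y\in A_i:\omega(y)<l_i+1\}
\]
has measure at most $CL/n$. By Chernoff's bound, with probability at least $1-n^{-2}$ none of these sets contains more than $CL$ observations. One of them contains all exposed points. A union bound over $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:long}]
Work on $\mathcal N_n$ and put $w=v_n^{1/(k+1)}$, so that $w=o(\delta)$. Let $\{x,y\}$ be one of the edges to be counted. Then $|x-y|\ge\delta$, and $x,y\in\partial B$ for a ball $B=B(p,R)$ with $\vol(B\cap K)\le v_n$.

\emph{Small balls.} Suppose that $R\le r/2$. If $p\in K$, then $\vol(B\cap K)\ge cR^k$, so $|x-y|\le Cw$. Otherwise let $z_0$ be the nearest point of $K$ to $p$, and put $H=R-|p-z_0|$. By \eqref{eq:lens}, $RH\le Cw^2$. For $z\in K\cap\partial B$ and $\zeta=z-z_0$, the outer tangent ball gives $2r\,\zeta\cdot\nu(z_0)\le|\zeta|^2$. Hence
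\[
|\zeta|^2=2(R-H)\,\zeta\cdot\nu(z_0)+2RH-H^2\le\tfrac12|\zeta|^2+2RH,
\]
and again $|x-y|\le Cw$. So small balls do not occur.

\emph{Reduction to exterior balls.} Describe the other balls by \eqref{eq:phi}. The quadruples $(x,y,\theta,\kappa)$ with $x,y\in K$, $\kappa\le2/r$ and $\varphi(y)=0$ form a compact set. In the weakly regular case we also impose $|x-y|\ge a$. The quadruples describing exterior balls form a compact subset, and outside any neighbourhood of this subset $\vol(B\cap K)$ is bounded below. It therefore suffices to consider one exterior quadruple $(x_0,y_0,\theta_0,\kappa_0)$ and to prove the bound for the edges whose quadruple lies in a small fixed neighbourhood of it. By hypothesis, either $x_0$ and $y_0$ are nondegenerate contact points or the exterior ball is a cavity.

\emph{Nondegenerate contact.} Near either contact point, write the points of $K$ as $(u,g(u)-b)$ with $b\ge0$, where $\partial K$ is the graph of $g$ over its tangent plane. For the exterior ball, the function $u\mapsto\varphi(u,g(u))$ has a critical point at $0$ with negative definite Hessian $D^2g(0)-\kappa_0I$, and $\partial\varphi/\partial b=-1$ there. So, on a fixed small box and for all nearby quadruples, this function is uniformly concave. It has a maximizer $u^*$ near $0$ and a small maximum $H$, and
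\begin{equation}\label{eq:morse}
H-C(|u-u^*|^2+b)\le\varphi\le H-c(|u-u^*|^2+b).
\end{equation}
Here $H\ge0$, because $\varphi$ vanishes at $x$ and $y$. The left inequality gives $v_n\ge cH^{(k+1)/2}$, that is, $H\le Cw^2$. By the right inequality, the endpoint of the edge in the box satisfies
\begin{equation}\label{eq:endpoint}
|u-u^*|\le Cw,\qquad b\le Cw^2.
\end{equation}
If $x_0=y_0$, this gives $|x-y|\le Cw$, so there are no edges to count.

Let $x_0\ne y_0$. Consider two quadruples $(x,y,\theta,\kappa)$ and $(x,y',\theta',\kappa')$ in the neighbourhood, with the same $x$ and with both volumes at most $v_n$. We may assume $\kappa\ge\kappa'$. The maximizer $x^*\in\partial K$ of $\varphi$ near $x_0$ is within $Cw$ of $x$, and $\nabla\varphi(x^*)=\theta+O(w)$ is a positive multiple of $\nu(x^*)$. The same holds for $\varphi'$. As $\nu$ is Lipschitz, $|\theta-\theta'|\le Cw$. By \eqref{eq:morse} for $\varphi'$ near $y_0$,
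\[
Cw^2\ge\varphi'(y)-\varphi(y)=(\theta'-\theta)\cdot(y-x)+\tfrac12(\kappa-\kappa')|y-x|^2.
\]
Since $|y-x|$ is bounded below, $\kappa-\kappa'\le Cw$. Thus $|\nabla\varphi-\nabla\varphi'|\le Cw$ on $K$. By uniform concavity, the two maximizers near $y_0$ are within $Cw$ of each other.

Now \eqref{eq:endpoint} confines all possible $y$ to a set that depends only on $x$ and $n$ and has volume at most $Cw^{k-1}w^2=Cv_n$. By Chernoff's bound and a union bound over $x$, w.h.p.\ each of these sets contains at most $C\log n$ observations.

\emph{Cavities.} Let the cavity be $B(0,R_0)$. On a thin shell $R_0\le|z|\le R_0+r_0$ we have $z\in K$ and $s(z)=|z|-R_0$. We may assume that $r_0\le R_0$, that $x$ and $y$ lie in this shell, and that $|p|\le R_0/2$. Put $t=|x-y|$. By \eqref{eq:shallow}, $s(x),s(y)\le t/100$. Write $\hat z=R_0z/|z|$ and
\[
\ell(z)=2p\cdot z+R^2-|p|^2-R_0^2,\qquad\text{so that}\qquad B=\{z:|z|^2-R_0^2<\ell(z)\}.
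\]
For $|z|\ge R_0$ we have $|\ell(z)-\ell(\hat z)|\le\frac12(|z|^2-R_0^2)$. It follows that $\ell(\hat x)\ge0$ and $\ell(\hat y)\ge R_0s(y)$. It also follows that $B$ contains every $z$ with $0<|z|-R_0<s(y)/10$ and $\hat z\in\Gamma$, where
\[
\Gamma=\{\zeta:|\zeta|=R_0,\ \ell(\zeta)\ge\ell(\hat y)/2\}.
\]

The cap $\{\ell\ge0\}$ of the sphere contains $\hat x$ and $\hat y$, so its height is at least $ct^2$. Since $\ell$ is affine, the cap $\Gamma$ has at least half this height, and hence has radius at least $ct$. As $\hat y\in\Gamma$, it contains a cap of radius $c_1t$ lying within distance $t/4$ of $\hat y$, for a constant $c_1>0$.

Using a $(c_1t/2)$-net, choose a bounded number of caps $\Gamma'$ of radius $c_1t/2$ within distance $t/4$ of $\hat y$, depending only on $(x,y)$, so that every such cap of radius $c_1t$ contains one of them. The sets $\{z:\hat z\in\Gamma',\ 0<|z|-R_0<s(y)/10\}$ are test sets for $(x,y)$, and the empty ball $B$ contains one of them. Lemma \ref{lem:count} gives the bound.
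\end{proof}

For the lower bounds, put $\tau=C_1v_n^{2/(k+1)}$ with $C_1$ large. Let $K'$ be a union of components of $K$ and let $d(q,K')\ge1$. Intersect $B(q,d(q,K')+\tau)$ with the inner tangent ball at a nearest point of $K'$ to $q$. As in \eqref{eq:lens}, the intersection has volume at least $c\tau^{(k+1)/2}$. So on $\mathcal N_n$
\begin{equation}\label{eq:reach}
d(q,U_n\cap K')<d(q,K')+\tau.
\end{equation}

\begin{lemma}\label{lem:victim}
Let $z_0\in\partial K'$ have positive principal curvatures, and let $K'$ lie on one side of the tangent plane at $z_0$. Put $p=z_0+2\nu(z_0)$. W.h.p.\ there is $x\in U_n\cap K'$ with the following properties.
\begin{enumerate}
\item[(a)] $2\le|x-p|<2+\tau$ and $|x-z_0|\le3\sqrt\tau$.
\item[(b)] $x$ is the nearest point of $U_n\cap K'$ to every $q$ with $|q-p|\le\tau^{4/5}$.
\item[(c)] If $d(F,K)\ge1$ and $x$ has at least $m$ edges of length at least $1$ in $\mathcal{DT}(U_n\cup F)$, then $f_{U_n\cup F}(x)\ge c\exp\{-C\Psi_n(m)\}$.
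\end{enumerate}
\end{lemma}

\begin{proof}
If $z\in K'$ and $|z-p|=2+h$, then $h\ge0$ and $|z-z_0|^2\le4h+h^2$. Let $x$ be the nearest point of $U_n\cap K'$ to $p$. Then (a) follows from \eqref{eq:reach}.

For $\sigma\le2\tau$, the part of $K'$ on which $h$ lies in a given subinterval of $[0,2\tau]$ of length $\sigma$ has measure at most $C\tau^{(k-1)/2}\sigma$. So the probability that two observations in $K'$ have values of $h$ that are at most $2\tau$ and within $\tau^{5/4}$ of each other is at most
\[
Cn^2\tau^{k+1}\tau^{1/4}=O(\tau^{1/4}\log^2n)\to0.
\]
Assume that there is no such pair. For another observation $x'\in K'$ with $|x'-p|=2+h$, we have
\[
|x'-q|^2-|x-q|^2=|x'-p|^2-|x-p|^2-2(q-p)\cdot(x'-x).
\]
If $h\le2\tau$, this is at least $4\tau^{5/4}-C\tau^{13/10}$. If $h>2\tau$, it is at least $2h-C\tau^{4/5}\sqrt h$. Both are positive, which proves (b).

For (c), note that near $z_0$ the body lies below the graph of a uniformly concave function, and vertical distance to this graph is comparable to depth. Hence there is $a_0\in(0,1)$ such that, for $x,y\in K\cap B(z_0,2a_0)$ with midpoint $o$ and $t=|x-y|$,
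\[
c\,(s(y)+t^2)\le s(o)\le r.
\]
Consider the cylinder centred at $o$ with axis along the normal through $o$, radius $c_1t$ and half-height $c_1\min\{s(y),t\}$. For small $c_1$ it lies in $B(o,t/4)$. It also lies in the inner tangent ball at the boundary point nearest to $o$, because its points have squared distance at most $(r-s(o)/2)^2+c_1^2t^2<r^2$ from the centre of that ball. Its $2^k$ orthants are test sets for $(x,y)$. By Lemma \ref{lem:orthant}, every ball with $x,y$ on its boundary contains one of them.

By Lemma \ref{lem:count}, w.h.p.\ our point $x$ has at most $C\log n$ edges shorter than $a_0$. Also, w.h.p.\ no two observations are within $n^{-2}$ of each other, as the expected number of such pairs is $O(n^{2-2k})$. The short edges form a fraction at most $C\log n/(\log n+m)$ of the edges at $x$, and (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Assume the events of Lemmas \ref{lem:short} and \ref{lem:long}, which depend only on $U_n$. Let $d(F,K)\ge\delta$, $m=|F|$ and $x\in U_n$. If all edges of $\mathcal{DT}(U_n\cup F)$ at $x$ are shorter than $\delta$, its score is at most $n^{-\beta}\le\exp\{-\beta\Psi_n(m)\}$, and we are done. Otherwise Lemma \ref{lem:short} applies to $x$. The balls it provides cannot reach $F$, so $x$ has at least $c\log n$ edges shorter than $\delta$ in $\mathcal{DT}(U_n\cup F)$.

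(i) By Lemma \ref{lem:long}, $x$ has at most $C\log n+m$ edges of length at least $\delta$. Apply \eqref{eq:basic} with $a=n^{-\beta}$ and $q=c\log n/(\log n+m)$.

(ii) Let $\varepsilon<1$. By Lemma \ref{lem:long}, at most $N=C_\varepsilon\log n+m$ edges at $x$ are longer than $\varepsilon^2$. If the degree of $x$ is at least $2N$, then \eqref{eq:basic} bounds its score by $D(F)\varepsilon$. Otherwise the edges shorter than $\delta$ form a fraction at least $c\log n/(2N)$, and $2N\le4\max\{C_\varepsilon\log n,m\}$. The score is then at most
\[
D(F)\max\big\{n^{-c/C_\varepsilon},\ \exp\{-c\Psi_n(m)\}\big\},
\]
with $c$ independent of $\varepsilon$. The first term in the maximum is eventually below $\varepsilon$.

(iii) Let $z_0$ be a point of $K$ farthest from the origin. It satisfies the assumptions of Lemma \ref{lem:victim} with $K'=K$. Let $p$ and $x$ be as there, put $R=2+\tau$, and consider the nonrandom hemisphere
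\[
\Sigma_n=\{p+R\theta:|\theta|=1,\ \theta\cdot\nu(z_0)\ge0\}.
\]
Its distance from $K$ is at least $2$. We claim that if $F\cap B(p,R)=\varnothing$, then $x$ is adjacent to every $y=p+R\theta$ in $F\cap\Sigma_n$. Put
\[
t=\frac{R^2-|x-p|^2}{2\,(R-\theta\cdot(x-p))}.
\]
By part (a) of the lemma, $\theta\cdot(x-p)\le3\sqrt\tau$ and $0<t\le C\tau$. The ball $B(p+t\theta,R-t)$ has $x$ and $y$ on its boundary. It lies in $B(p,R)$, so it contains no outlier, and by part (b) it contains no observation. This proves the claim. Let $F_n$ consist of any $m_n$ points of $\Sigma_n$ and apply part (c).

The last assertion of the theorem follows from (ii) and (iii), since $\Psi_n(m_n)\to\infty$ if and only if $m_n=o(\log^2n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
(i) For small $c$ the assumption gives $\delta_n\ge n^{-\beta}$ and $\Psi_n(m_n)\ge\log(1/\delta_n)/c$. So Theorem \ref{thm:rate}(i) gives $M_n(F)\le D_0\delta_n^2<\delta_n$, while every outlier scores at least $\delta_n$.

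(ii) Since $m_n\le c\,\delta_n^{1-k}$, we can place $m_n-k-2\ge m_n/2$ outliers on $\Sigma_n$ with mutual distances at least $\delta_n$. Put the other $k+2$ at the centre and the vertices of a regular simplex of circumradius $\delta_n$ centred at $p+4\nu(z_0)$. This set belongs to $\mathcal F_n$. The Voronoi cell of the centre lies within distance $k\delta_n/2$ of it, so its score is at most $k\delta_n$.

On the other hand, $\Psi_n(m_n/2)\le2\log(1/\delta_n)/C$. If $C$ is large, the proof of Theorem \ref{thm:rate}(iii) shows that w.h.p.\ some inlier has score at least $c_1\delta_n^{1/2}$, for a constant $c_1>0$. This exceeds $k\delta_n$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ring}]
Apply Lemma \ref{lem:victim} with $K'=K_1$, $z_0=-2e_k$ and $p=0$, and assume $\mathcal N_n$. Put $\lambda=\tau^{4/5}/4$. For $\theta\in S$ and $-2\lambda\le h\le0$, let $q=\lambda\theta+he_k$. By parts (a) and (b) of the lemma and by \eqref{eq:reach},
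\[
d(q,U_n\cap K_1)=|q-x|=2+h+O(\tau),\qquad d(q,U_n\cap K_2)=2-\lambda+O(\tau).
\]
The first distance is the larger at $h=0$ and the smaller at $h=-2\lambda$, so they agree for some $h$. Hence $x$ is adjacent to a point $y\in U_n\cap K_2$ with $|y-q|<d(q,K_2)+\tau$.

Let $3\theta'$ be the nearest point of $3S$ to $y$. Then $|3\theta'-q|\le|3\theta-q|+\tau$, and so
\[
3\lambda|\theta-\theta'|^2=|3\theta'-q|^2-|3\theta-q|^2\le C\tau.
\]
Thus a given $y$ arises only from directions $\theta$ within $C\tau^{1/10}$ of its own $\theta'$. As $S$ contains a circle, $x$ has at least $c\tau^{-1/10}$ neighbours in $K_2$. Finally $d(K_1,K_2)=3\sqrt2-2>1$ and $\Psi_n(c\tau^{-1/10})\to0$, so part (c) of the lemma completes the proof.
\end{proof}

\subsection*{Flat faces and corners}

Let $K$ be convex, scaled to have volume one. In this part a \emph{cap} is the intersection of $K$ with a closed half-space. Let $\gamma(z)$ be the least volume of a cap containing $z$, and $\gamma(x,y)$ the least volume of a cap containing both $x$ and $y$. We use three known estimates. The first holds for all convex bodies \citep{BL}:
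\begin{equation}\label{eq:macbeath}
\gamma(z)\le C\vol\big(K\cap(2z-K)\big).
\end{equation}
The other two hold for polytopes and small $t$ \citep[Theorem 2.7 and Lemma 4.1]{BR}:
\begin{gather}
\vol\{\gamma\le t\}\le Ct\log^{k-1}(1/t),\label{eq:wet}\\
\vol\{y\in K:\gamma<t\text{ on the segment }[x,y]\}\le Ct\log^{k-1}\frac t{\gamma(x)},\label{eq:visible}
\end{gather}
the latter provided that $0<2\gamma(x)\le t$.

\begin{proof}[Proof of Theorem \ref{thm:flat}]
Fix $a\in(0,1)$, on which constants may now depend, and call an edge \emph{long} if its length is at least $a$. Condition on two observations $x,y$ with $|x-y|\ge a$, and let $o$ be their midpoint.

Shrink the symmetric convex set $K\cap(2o-K)$ about $o$ by the factor $a/(3\Diam K)$. The result lies in $K\cap B(o,|x-y|/2)$. By John's theorem and \eqref{eq:macbeath}, it contains an ellipsoid centred at $o$ of volume at least $c\gamma(o)$. If $x$ and $y$ are adjacent, then by Lemma \ref{lem:orthant} one of the $2^k$ orthants of this ellipsoid, taken along its principal axes, contains no observation. Doubling the height of a cap containing $o$ gives a cap containing $x$ and $y$, and multiplies the volume by at most $2^k$. Hence $\gamma(x,y)\le2^k\gamma(o)$ and
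\begin{equation}\label{eq:pair}
\mathbb P\{x\text{ and }y\text{ are adjacent in }U_n\}\le2^k\exp\{-cn\gamma(x,y)\}.
\end{equation}

Let $k=2$, and again write $s(z)=d(z,\partial K)$. A cap containing $x$ and $y$ contains the convex hull of $y$ and half of the disc $B(x,s(x))$, so its area is at least $c\,s(x)$. By symmetry, $\gamma(x,y)\ge c(s(x)+s(y))$. Since $\vol\{z\in K:s(z)\le\sigma\}\le C\sigma$, the expected number of long edges of $\mathcal{DT}(U_n)$ is at most
\[
C\Big(n\int_K\exp\{-cns(x)\}\,dx\Big)^2\le C.
\]

Let $K$ be a polytope, and put $T=A\log\log n/n$. We have $\gamma(x),\gamma(y)\le\gamma(x,y)$. By \eqref{eq:wet} and \eqref{eq:pair}, the expected number of long edges with $\gamma(x,y)\ge T$ is at most
\[
C(\log n)^{2k-2}\sum_{l\ge nT-1}(l+1)^2\exp(-cl),
\]
which tends to zero if the constant $A$ is large. By \eqref{eq:wet}, w.h.p.\ no observation has $\gamma\le1/(n\log^kn)$, and the expected number with $\gamma<T$ is $O(\log^kn)$.

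If $1/(n\log^kn)<\gamma(x)<T$, then \eqref{eq:visible} with $t=2T$ shows that $\{y:\gamma(x,y)<T\}$ has measure at most $C(\log\log n)^k/n$. By Chernoff's bound, this set contains more than $C(\log\log n)^k$ observations with probability $o(\log^{-k}n)$. So w.h.p.\ every vertex of $\mathcal{DT}(U_n)$ has at most $C(\log\log n)^k$ long edges.

In both cases there is $N_n=o(\log n)$ such that w.h.p., for all admissible $F$, every inlier has at most $N_n$ long edges in $\mathcal{DT}(U_n\cup F)$. By convexity, for $x\in K$ and small $t$, the set $K\cap B(x,t)$ contains a ball of radius $ct$ that avoids $x$. So on $\mathcal N_n$ every inlier has an edge shorter than $n^{-1/(2k)}$. Applying \eqref{eq:basic} separately to degrees at least $2N_n$ and less than $2N_n$ gives
\[
M_n(F)\le D\max\big\{\sqrt a,\ n^{-1/(4kN_n)}\big\}.
\]
The second term tends to zero, and $a$ is arbitrary.
\end{proof}

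\end{document}
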